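# The Tensor Norm Bound Costs a Quadratic Increase in the Depth of Convolutional Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grishina, Gorbunov and Rakhuba bound the spectral norm of a convolutional layer by $TN=\sqrt{hw}\,\|K\|_\sigma$. The product of these bounds certifies the Lipschitz constant of a network, but for $D$ layers of size $3\times3$ it can exceed the product of the exact norms by a factor $3^D$. We determine how much of this loss can be removed by passing to another network that computes the same function. A network of depth $L$ with $TN$ certificate one, whatever its width and activations, transmits a perturbation over distance $r$ with gain at most $e^{-3r^2/(8L)}$. A matching construction shows that depth $(\frac34+o(1))D^2/\ln\kappa$ is necessary and sufficient to reduce the worst-case loss to a constant $\kappa$. We also determine, up to an absolute constant, the best certificate of every convolution at every even depth.

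## 1 Introduction

The Lipschitz constant of a convolutional network is usually certified by multiplying bounds for its layers. The bound $TN$ of [1] is attractive for this purpose, since it depends only on the kernel and is nearly exact on Gaussian kernels. Its worst-case factor $\sqrt{hw}$ is attained by the identity kernel, so that constant cannot be reduced.

This example says little about the networks that $TN$ can certify, because a function has many parametrizations. The identity, for instance, is a product of two layers with $TN=1$. We therefore ask how small the certificate can be among *all* networks of a given depth that compute a given function.

The answer is governed by a random walk on the kernel window. Layers of spectral norm one can move a signal over a distance proportional to the depth $L$. We show that layers with $TN\le1$ can move it only over a distance of order $\sqrt L$ (Theorem 1). The reason is that the tensor norm also controls the layer at complex frequencies.

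We then show that this obstruction is sharp in three senses. It gives the asymptotically optimal replacement for the factor $\sqrt{hw}$ at depth $L$ (Theorem 2). It gives the depth needed to certify an arbitrary nonlinear network, including the leading constant (Theorem 3). For each individual convolution, it is the only obstruction up to an absolute constant (Theorem 4).

## 2 Related work

The work [4] computes the singular values of circular convolutions, and [5] gives accurate certified estimates for circular and zero padding. The "fantastic four" bound $F4$ [2, 3] uses four unfoldings of the kernel. It was improved to $TN$ in [1], and [6] uses a relaxation of the tensor norm to design an optimizer. These works estimate the norm of a given layer and do not minimize over parametrizations.

Such minima, called representation costs, have been studied for the Euclidean norm of the weights [7, 8, 9]. The limitations of spectrally constrained networks in [10, 11] concern nonlinear targets. The obstruction studied here occurs already for a linear isometry, and it is absent for the exact spectral norm.

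Gaussian effective receptive fields were described in [12] for uniform and random weights. Sensitivity bounds of a related kind are known for graph networks [13]. Theorem 1 holds for every choice of weights. We are not aware of an earlier depth lower bound for $TN$ or $F4$.

Several tools are borrowed. The exponential weights in Lemma 2 are the Combes–Thomas method [14], and Theorem 1 resembles the Carne–Varopoulos bound [15]. Dividing coefficients by the autocorrelation of a window is a device from trigonometric sums of squares [16, 17]. Lemma 3 is the classical multiplier argument going back to M. Riesz and Pólya. Lemma 4 is modelled on the description of bounded Hankel forms on the Fock space [18].

**Table 1.** Worst-case ratio of the certificate to the product of the exact norms, for a network of $D$ layers of size $3\times3$.

| Certificate | Depth used | Ratio |
|---|---|---|
| $F4$ [2, 3] | $D$ | $3^D$ |
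| $TN$ [1] | $D$ | $3^D$ |
| $TN$, best equivalent network (Theorem 3) | at most $L$, with $L/D\to\infty$ | $\exp\big((\frac34+o(1))D^2/L\big)$ |

## 3 Preliminaries and notation

### 3.1 Convolutions and their norms

Fix $p\ge1$, let $h=w=2p+1$, and put $Q_m=\{-m,\dots,m\}^2$. The stride is always one. An image is a map $X:\mathbb Z^2\to\mathbb R^c$. A finitely supported kernel with slices $K_k\in\mathbb R^{c_{out}\times c_{in}}$ defines a convolution and its symbol:
$$(T_KX)(x)=\sum_kK_kX(x-k),\qquad F_K(\zeta)=\sum_kK_k\zeta_1^{k_1}\zeta_2^{k_2}.$$
Composition multiplies symbols, and $\|T_K\|_2=\max_{|\zeta_1|=|\zeta_2|=1}\|F_K(\zeta)\|_2$. A block Hankel matrix is a submatrix of $T_K$ with reflected columns, so
$$\big\|[K_{x+y}]_{x,y}\big\|_2\le\|T_K\|_2.\tag{1}$$
The same holds in one dimension and for complex slices.

For $K$ supported in $Q_p$, let
$$\|K\|_\sigma=\sup\Big\|\sum_kK_k\,u_{k_1}v_{k_2}\Big\|_2,\qquad TN(K)=h\|K\|_\sigma,$$
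where $u,v$ range over complex unit vectors. We also use the bound given by the two channel unfoldings,
$$R(K)=h\min\Big(\Big\|\sum_kK_kK_k^T\Big\|_2,\ \Big\|\sum_kK_k^TK_k\Big\|_2\Big)^{1/2}.$$
By [1, Theorem 1 and Lemma 1], $\|T_K\|_2\le TN(K)\le F4(K)\le R(K)$.

### 3.2 Networks and certificates

A *network of depth $L$* is a composition
$$f=\phi_L\circ T_{K^L}\circ\phi_{L-1}\circ\dots\circ\phi_1\circ T_{K^1}\circ\phi_0 .$$
Its kernels are supported in $Q_p$, and the numbers of channels are arbitrary. Each $\phi_\ell$ acts on every pixel separately by a $1$-Lipschitz map, which may depend on the pixel. This includes the identity, biases, ReLU, GroupSort and contractive $1\times1$ convolutions. It also includes zero padding, which is a mask.

Put $\Pi_{TN}=\prod_\ell TN(K^\ell)$ and $\Pi_2=\prod_\ell\|T_{K^\ell}\|_2$. For a map $f$, define
$$TN_L(f)=\inf\{\Pi_{TN}:\ \text{the network has depth } L \text{ and computes } f\}.$$
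Define $F4_L(f)$ and $R_L(f)$ in the same way. Then $TN_L\le F4_L\le R_L$.

### 3.3 The random walk of the window

Let $\xi$ be uniform on $\{-p,\dots,p\}$, with variance $\nu=p(p+1)/3=(h^2-1)/12$. Put
$$\Lambda(t)=\ln\mathbb Ee^{t\xi}=\ln\frac{\sinh(ht/2)}{h\sinh(t/2)},\qquad\Lambda^*(y)=\sup_t\,(ty-\Lambda(t)).$$
Note that $\Lambda^*(p)=\ln h$. For $\theta\in\mathbb R^2$ write $\Lambda(\theta)=\Lambda(\theta_1)+\Lambda(\theta_2)$. The function
$$e^{-x^2/6}\,\frac{\sinh x}{x}=\prod_{j\ge1}\Big(1+\frac{x^2}{\pi^2j^2}\Big)e^{-x^2/(\pi^2j^2)}$$
decreases for $x>0$. Together with Jensen's inequality, this gives
$$0\le\Lambda(t)\le\nu t^2/2.\tag{2}$$

Let $a_n$ be the distribution of a sum of $n$ independent copies of $\xi$, and put
$$\mu_n(x)=a_n(x_1)a_n(x_2),\qquad b_n(m)=\sum_{x\in\mathbb Z}\sqrt{a_n(x)a_n(m-x)}.$$
Convolution preserves log-concavity of finite positive sequences [19]. Hence the even sequences $a_n$ and $b_n$ are positive and log-concave on $[-np,np]$ and $[-2np,2np]$, respectively.

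**Lemma 1** (local limit theorem [20, Ch. VII]). *Let $a_n^t(x)=a_n(x)e^{tx-n\Lambda(t)}$, and let $g_n^t$ be the normal density with mean $n\Lambda'(t)$ and variance $n\Lambda''(t)$. Uniformly for bounded $t$,*
$$\sqrt n\,\sup_{x\in\mathbb Z}|a_n^t(x)-g_n^t(x)|\to0,\qquad\sum_{x\in\mathbb Z}|a_n^t(x)-g_n^t(x)|\to0 .$$

The usual proof by Fourier inversion is uniform in $t$. Indeed, the centred step has characteristic function $\exp(-\Lambda''(t)\tau^2/2+O(|\tau|^3))$ near zero, and modulus at most $e^{-c\tau^2}$ on $[-\pi,\pi]$, with uniform constants. The second limit follows from the first and Chebyshev's inequality.

## 4 Main results

For $\theta\in\mathbb R^2$, consider the weighted norm $\|X\|_\theta^2=\sum_xe^{\theta\cdot x}\|X(x)\|_2^2$.

**Lemma 2.** *If $f$ is a network of depth $L$ and $X-X'$ has finite support, then*
$$\|f(X)-f(X')\|_\theta\le\Pi_{TN}\,e^{L\Lambda(\theta)/2}\,\|X-X'\|_\theta .$$

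*Proof.* Conjugating $T_K$ by multiplication with $e^{\theta\cdot x/2}$ gives the convolution with slices $e^{\theta\cdot k/2}K_k$. The operator norm of $T_K$ with respect to $\|\cdot\|_\theta$ is therefore
$$\max\{\|F_K(\zeta)\|_2:\ |\zeta_1|^2=e^{\theta_1},\ |\zeta_2|^2=e^{\theta_2}\}.\tag{3}$$
The matrix $F_K(\zeta)$ is the contraction of $K$ with the two vectors $(\zeta_i^k)_{|k|\le p}$, whose squared norms are $he^{\Lambda(\theta_i)}$. Thus (3) is at most $TN(K)e^{\Lambda(\theta)/2}$. Every $\phi_\ell$ is $1$-Lipschitz for $\|\cdot\|_\theta$, and differences remain finitely supported. Multiplying over the layers proves the claim. ∎

**Theorem 1.** *Let $f$ be a network of depth $L$, and let $X=X'$ outside a finite set $A$. Suppose that $B\subset\mathbb Z^2$ and a unit vector $\omega$ satisfy $\omega\cdot(y-x)\ge r\ge0$ for all $x\in A$, $y\in B$. Then*
$$\big\|(f(X)-f(X'))|_B\big\|_2\le\Pi_{TN}\,\exp\Big(-\frac{r^2}{4\nu L}\Big)\|X-X'\|_2 .$$

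*Proof.* Let $\alpha=\max_{x\in A}\omega\cdot x$, and take $\theta=t\omega$ with $t\ge0$. Lemma 2 and (2) give
$$e^{t(\alpha+r)/2}\big\|(f(X)-f(X'))|_B\big\|_2\le\Pi_{TN}\,e^{L\nu t^2/4}e^{t\alpha/2}\|X-X'\|_2 .$$
Choose $t=r/(\nu L)$. ∎

*Remark 1.* Residual connections do not avoid this bound when a sum of branches is certified by the sum of their certificates. Since $\Lambda\ge0$, Lemma 2 then holds with $L$ equal to the largest number of convolutions on a path.

For a kernel $G$ supported in $Q_{pL}$, define
$$N_L(G)=\sup_{\zeta_1,\zeta_2\ne0}\|F_G(\zeta)\|_2\,e^{-L\Lambda(\theta)/2},\qquad\theta_i=\ln|\zeta_i|^2 .$$
Lemma 2 and formula (3) for $G$ show that
$$N_L(G)\le TN_L(T_G).\tag{4}$$

Let $C_L(m)$ be the supremum of $TN_L(T_G)/\|T_G\|_2$ over nonzero kernels supported in $Q_m$, with any numbers of channels. The constant of [1] is $C_1(p)=\sqrt{hw}=e^{\Lambda^*(p)}$. The next theorem extends it to larger depths.

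**Theorem 2.** *Let $L=2n$ and $1\le m\le pL$. Then*
$$e^{L\Lambda^*(m/L)}\le C_L(m)\le b_n(m)^{-2}.$$
*For each $\delta>0$, the ratio of the two bounds tends to one as $L\to\infty$, uniformly for $m\le(1-\delta)pL$. The upper bound is achieved by linear networks and also holds with $R_L$ in place of $TN_L$.*

*Proof.* For the shift $F_G(\zeta)=\zeta_1^m\zeta_2^m$ we have $\|T_G\|_2=1$ and $N_L(G)=e^{L\Lambda^*(m/L)}$. So (4) gives the lower bound. The upper bound is proved in Section 5.

To compare the two, choose $t$ with $\Lambda'(t)=m/L$. This $t$ is bounded in terms of $p$ and $\delta$, and
$$b_n(m)=e^{-n\Lambda^*(m/L)}\beta,\qquad\beta=\sum_x\sqrt{a_n^t(x)a_n^t(m-x)}\le1 .$$
The density $g_n^t$ has mean $m/2$, so it is invariant under $x\mapsto m-x$. By Lemma 1,
$$\beta\ge1-\tfrac12\sum_x|a_n^t(x)-a_n^t(m-x)|\to1.\qquad∎$$

We now turn to nonlinear networks. For $L\ge D$, let
$$\kappa(D,L)=\sup\ \frac{\min_{L'\le L}TN_{L'}(f)}{\Pi_2},$$
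where the supremum runs over networks $f$ of depth $D$ with $\Pi_2>0$. This is the loss that remains after the best rewriting with at most $L$ layers.

**Theorem 3.** *For all $L\ge D$,*
$$\ln\kappa(D,L)\ge\frac{3p}{2(p+1)}\cdot\frac{D^2}{L},$$
*and the ratio of the two sides tends to one as $L/D\to\infty$. In particular, for fixed $\kappa>1$ and $D\to\infty$, the least depth that guarantees a loss of at most $\kappa$ is*
$$(1+o(1))\,\frac{3p}{2(p+1)}\cdot\frac{D^2}{\ln\kappa}.$$

*Proof.* The constant in the statement equals $p^2/(2\nu)$. For the lower bound, let each of the $D$ layers shift the image by $(p,p)$, so that $\Pi_2=1$. Apply Theorem 1 to any equivalent network of depth $L'\le L$, with $A=\{0\}$, $B=\{(pD,pD)\}$ and $r=\sqrt2\,pD$. This gives $\ln\Pi_{TN}\ge p^2D^2/(2\nu L)$.

For the upper bound, put $n=\lfloor L/(2D)\rfloor$. Replace each convolution by the $2n$ linear layers of Theorem 2 and keep the pixelwise maps. The new certificate is at most $b_n(p)^{-2D}\Pi_2$. Appendix A proves that
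$$1-b_n(p)=(1+o(1))\frac{p^2}{8\nu n}.\tag{5}$$
Hence $\ln\kappa(D,L)\le(1+o(1))\,p^2D/(4\nu n)=(1+o(1))\,p^2D^2/(2\nu L)$. ∎

*Remark 2.* One might try to improve $TN$ by weighting the kernel positions. For positive probability vectors $\alpha,\alpha'$ on $\{-p,\dots,p\}$, the tensor norm of $K_k/\sqrt{\alpha(k_1)\alpha'(k_2)}$ also bounds $\|T_K\|_2$, and uniform weights give $TN$. Quadratic depth remains necessary even if the weights are optimized separately in every layer.

To see this, repeat the proof of Lemma 2. For $\theta=(t,0)$, layer $\ell$ now contributes its weighted bound times $(\mathbb E_{\alpha_\ell}e^{t\xi})^{1/2}$. Suppose a network with weighted certificate $\Pi$ shifts one channel by $(pD,0)$ and another by $(-pD,0)$. Multiply the inequalities for $t$ and $-t$, and apply Hoeffding's lemma:
$$e^{tpD}\le\Pi^2\prod_\ell\big(\mathbb E_{\alpha_\ell}e^{t\xi}\ \mathbb E_{\alpha_\ell}e^{-t\xi}\big)^{1/2}\le\Pi^2e^{Lp^2t^2/2}.$$
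Taking $t=D/(pL)$ gives $\ln\Pi\ge D^2/(4L)$.

The last theorem shows that (4) has the right order for every convolution.

**Theorem 4.** *There is an absolute constant $C$ such that, for all $p$, all even $L$ and all kernels $G$ supported in $Q_{pL}$,*
$$N_L(G)\le TN_L(T_G)\le F4_L(T_G)\le R_L(T_G)\le C\,N_L(G).$$

*Proof.* Only the last inequality remains. It is proved in Appendix B. ∎

On the Gaussian kernels in [1, Table 2], $TN$ improves on $F4$ by a factor of about $1.6$ to $2.6$ per layer. For fixed weights this advantage grows exponentially with depth. Theorem 4 shows that, for linear maps and optimal parametrizations of the same even depth, the total advantage is at most $C$.

## 5 Computation of the factorization

The first half of our network collects neighbouring pixels into channels, weighted by the random walk. The second half is its transpose.

**Proposition 1.** *Let $M=[M_{xy}]_{x,y\in Q_{np}}$ be a real block matrix such that*
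$$\sum_{x+y=k}\sqrt{\mu_n(x)\mu_n(y)}\,M_{xy}=G_k\quad\text{for all }k.\tag{6}$$
*Then $T_G$ is computed by a linear network of depth $2n$ with $\prod_\ell R(K^\ell)\le\|M\|_2$. Its width is at most $(2np+1)^2\max(c_{in},c_{out})$.*

*Proof.* For $1\le j\le n$, define a kernel with slices $V^j_k:\mathbb R^{Q_{(j-1)p}}\to\mathbb R^{Q_{jp}}$ by
$$V_k^je_x=h^{-2}\sqrt{\mu_{j-1}(x)/\mu_j(x+k)}\;e_{x+k},\qquad k\in Q_p .$$
Let $\Phi_j(\zeta)$ be the column with entries $\sqrt{\mu_j(x)}\,\zeta_1^{x_1}\zeta_2^{x_2}$, so that $\Phi_0=1$. The recursion $\mu_j(y)=h^{-2}\sum_{k\in Q_p}\mu_{j-1}(y-k)$ gives
$$F_{V^j}\Phi_{j-1}=\Phi_j,\qquad\sum_kV_k^j(V_k^j)^T=h^{-2}I .$$
Thus $R\le1$ both for $V^j$ and for the kernel with slices $(V^j_k)^T$.

Apply $V^1,\dots,V^n$ tensored with $I_{c_{in}}$, then $M$, and then the transposed kernels in reverse order tensored with $I_{c_{out}}$. The resulting symbol is $(\Phi_n\otimes I)^TM(\Phi_n\otimes I)$, which equals $F_G$ by (6). After $M$ is absorbed into layer $n$, that layer has $R\le\|M\|_2$. ∎

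**Lemma 3.** *Let $\lambda$ be positive, even and convex on $\{-m,\dots,m\}$. If $G$ is supported in $Q_m$ and $\widetilde G_k=\lambda(k_1)\lambda(k_2)G_k$, then $\|T_{\widetilde G}\|_2\le\lambda(m)^2\|T_G\|_2$.*

*Proof.* The sequence $\lambda$ is a nonnegative combination of $1$ and the functions $(|k|-m+\ell)_+$ with $1\le\ell\le m$. On $\mathbb Z_{2m}$, each such function is the autocorrelation of an interval of length $\ell$, translated by $m$. Hence
$$\lambda(k)=\sum_jc_je^{i\pi j(k-m)/m},\qquad c_j\ge0,\qquad\sum_jc_j=\lambda(m).$$
So $F_{\widetilde G}$ is a combination of rotations of $F_G$, with coefficients whose moduli sum to $\lambda(m)^2$. ∎

*Proof of the upper bound in Theorem 2.* The sequence $\lambda=1/b_n$ is log-convex, hence convex. The matrix $M_{xy}=\widetilde G_{x+y}$ satisfies (6) by the definition of $b_n$. By (1) and Lemma 3,
$$\|M\|_2\le\|T_{\widetilde G}\|_2\le b_n(m)^{-2}\|T_G\|_2.\tag{7}$$
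Proposition 1 completes the proof. ∎

*Remark 3.* For orthogonal layers with $c$ channels, quadratic depth suffices already at width $2h^2c$. Let $T$ be such a layer, and put
$$Z=\begin{pmatrix}0&-T^T\\T&0\end{pmatrix},\qquad\varepsilon=\frac{\pi}{2q}.$$
Since $Z^2=-I$, we have $(\cos\varepsilon\,I+\sin\varepsilon\,Z)^q=Z$, and $Z$ maps $(X,0)$ to $(0,TX)$.

Apply (7) with $n=1$ to each factor. The operator $\widetilde Z$ is skew-symmetric, with norm at most $b_1(p)^{-2}<4$. Each factor therefore costs at most $(1+15\varepsilon^2)^{1/2}$. Thus $T$ is computed by $2q$ layers with certificate at most $e^{19/q}$.

## 6 Examples

Table 2 evaluates Theorem 2 for a single $3\times3$ convolution. The two bounds differ by less than one percent at depth ten.

**Table 2.** Bounds on $C_L(1)$ for $p=1$, rounded outwards. The first column is the constant of [1].

| $L$ | 1 | 2 | 4 | 6 | 8 | 10 |
|---|---|---|---|---|---|---|
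| Lower bound | 3 | 1.484 | 1.208 | 1.133 | 1.098 | 1.078 |
| Upper bound | 3 | 2.250 | 1.357 | 1.175 | 1.112 | 1.083 |

For a deeper example, the shift by $(20,20)$ is computed by twenty $3\times3$ layers of spectral norm one. By Theorem 1, every network that computes it with $\Pi_{TN}\le2$ has at least $433$ layers.

## 7 Conclusion

The loss of the tensor norm bound can be made arbitrarily small by reparametrization, but in the worst case the depth must grow quadratically. Width, nonlinear activations, residual connections and reweighting of kernel positions do not remove this requirement.

The results concern stride one on the infinite grid. The lower bounds cover zero padding through masks, while the constructions need a margin of $np$ pixels around a finite image. We do not determine the best constant in Theorem 4, nor the least width for which Theorem 3 holds.

## A Proof of (5)

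Write $a=a_n$. Since $a$ is even,
$$2n(1-b_n(p))=\sum_yE_n(y),\qquad E_n(y)=n\big(\sqrt{a(y)}-\sqrt{a(y+p)}\big)^2 .$$

**Central terms.** Interpolate $-\ln(\sqrt n\,a(y))$ linearly as a function of $u=y/\sqrt n$. These functions are convex, and by Lemma 1 they converge locally uniformly to $u^2/(2\nu)$ plus a constant. Their slopes therefore converge locally uniformly to $u/\nu$. For fixed $U$, uniformly in $|u|\le U$,
$$\sqrt n\,\ln\frac{a(y)}{a(y+p)}=\frac{pu}\nu+o(1),\qquad E_n(y)=a(y)\Big(\frac{p^2u^2}{4\nu^2}+o(1)\Big).$$
The sum of these terms tends to $\frac{p^2}{4\nu^2}\,\mathbb E[Y^2;\,|Y|\le U]$, where $Y\sim\mathcal N(0,\nu)$.

**Tails.** Given that $n+1$ steps sum to $x$, the first step has mean $x/(n+1)$. Thus
$$\frac{x}{n+1}\,a_{n+1}(x)=\frac1h\sum_{k=1}^pk\,\big(a(x-k)-a(x+k)\big).$$
Take $x=y+p$ with $y\ge0$. Since $a$ is nonincreasing on the nonnegative integers, every summand is nonnegative and $a_{n+1}(x)\le a(y)$. Keeping only $k=p$ and using $h\le3p$, we obtain
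$$0\le a(y)-a(y+p)\le a(y)-a(y+2p)\le\frac{3(y+p)}n\,a(y).$$
Hence $E_n(y)\le9(y+p)^2a(y)/n$ for $y\ge0$. We also have $E_n(-y-p)=E_n(y)$ and $\sum_y y^4a(y)=O(n^2)$. So for large $n$, the terms with $|u|>U$ contribute $O(U^{-2})$.

Letting $n\to\infty$ and then $U\to\infty$ gives $2n(1-b_n(p))\to p^2/(4\nu)$. ∎

## B Proof of Theorem 4

We first solve (6) in one dimension. All implied constants in this appendix are absolute.

**Lemma 4.** *Let $a$ be positive and log-concave on $J=\{0,\dots,N\}$, where $N\ge1$. There are real weights $W(x,y)$ on $J^2$, depending only on $a$, with $\sum_{x+y=m}W(x,y)=1$ for $0\le m\le2N$ and with the following property. If a complex matrix polynomial $F(\zeta)=\sum_{m=0}^{2N}G_m\zeta^m$ satisfies*
$$\|F(\zeta)\|_2\le\sum_{x\in J}a(x)|\zeta|^{2x}\quad\text{for all }\zeta\ne0,$$
*then the block matrix with entries $W(x,y)G_{x+y}/\sqrt{a(x)a(y)}$ has norm at most an absolute constant $C_0$.*

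*Proof.* **Step 1: a local scale.** Interpolate $\varphi=-\ln a$ linearly on $[0,N]$. Extend it to a convex function on $\mathbb R$, with slope $-S$ on the left and $S$ on the right, where $S$ is large. For $u\in[0,N]$, let $\rho(u)>0$ be the unique solution of
$$\varphi(u+\rho)+\varphi(u-\rho)-2\varphi(u)=1 .$$
The left side equals $\int(\rho-|x-u|)_+\,d\varphi'(x)$. Comparing these tent functions shows that $\rho$ is $1$-Lipschitz.

If $S$ is large enough, then $\rho(u)\le\min(u,N-u)+\frac12$ for all $u$. In particular,
$$J(u):=\mathbb Z\cap[u-\rho(u),u+\rho(u)]\subset J .$$

**Step 2: a local estimate.** Put $H_{xy}=G_{x+y}/\sqrt{a(x)a(y)}$. Fix $u$ and write $\rho=\rho(u)$. Choose $t$ so that
$$\psi(x)=\varphi(x)-\varphi(u)-t(x-u)$$
equals $\frac12$ at both points $u\pm\rho$. By convexity, $|\psi|\le\frac12$ between these points, and $\psi(x)\ge|x-u|/(2\rho)$ outside them. Therefore
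$$\sum_{x\in\mathbb Z}e^{-\psi(x)}\le e\sum_{x\in\mathbb Z}e^{-|x-u|/(2\rho)}\le e(1+4\rho).$$

Let $r=e^{t/2}$ and $\gamma=e^{tu-\varphi(u)}$, so that $a(x)r^{2x}=\gamma e^{-\psi(x)}$ on $J$. The hypothesis on the circle $|\zeta|=r$ and (1) give
$$\big\|[G_{x+y}r^{x+y}]\big\|_2\le\gamma e(1+4\rho).$$
On $J(u)$ we have $a(x)r^{2x}\ge\gamma e^{-1/2}$. Rescaling rows and columns yields
$$\big\|[H_{xy}]_{x,y\in J(u)}\big\|_2\le e^{3/2}(1+4\rho(u)).\tag{8}$$

**Step 3: a partition of unity.** Start from $m_0=0$, and define
$$u_j=m_j/2,\quad\rho_j=\rho(u_j),\quad d_j=\max(1,\lfloor\rho_j/8\rfloor),\quad m_{j+1}=m_j+d_j .$$
If $m_j<2N$, then $\rho_j\le2N-m_j$ by Step 1. So the sequence reaches $2N$ exactly, at some index $j_*$. We have $d_0=d_{j_*}=1$, and we put $d_{-1}=1$. Since $|\rho_{j+1}-\rho_j|\le d_j/2$, consecutive values of $d_j$ differ by a factor of at most two. Also $\rho_j<16d_j$.

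For $0\le j\le j_*$, let $\chi_j$ be the piecewise linear hat that equals one at $m_j$ and vanishes outside $(m_j-d_{j-1},m_j+d_j)$. These hats sum to one on $\{0,\dots,2N\}$. For integers $x,y$ define
$$W_j(x,y)=\frac{\chi_j(x+y)}{d_j}\,\mathbf 1\{0\le x-\lfloor u_j\rfloor<d_j\},\qquad W=\sum_jW_j .$$
Then $\sum_{x+y=m}W_j(x,y)=\chi_j(m)$. On the support of $W_j$, both $|x-u_j|$ and $|y-u_j|$ are less than $3d_j$. This support lies in $J(u_j)^2$, as three cases show.

- If $d_j\ge2$, then $\rho_j\ge8d_j$.
- If $d_j=1$ and $d_{j-1}=2$, then $\rho_j\ge\rho_{j-1}-1\ge15$.
- If $d_j=d_{j-1}=1$, the support is the single point $(\lfloor u_j\rfloor,\lceil u_j\rceil)$. When $u_j$ is a half-integer, $\varphi$ is linear between these two coordinates, so $\rho_j>\frac12$.

Thus $W$ is supported in $J^2$ and has the required sums.

**Step 4: summing the pieces.** Let $\widehat\chi_j(\tau)=\sum_m\chi_j(m)e^{-im\tau}$. The values of $\chi_j$ sum to $O(d_j)$, and the moduli of its second differences sum to $O(1/d_j)$. Hence on $[-\pi,\pi]$,
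$$|\widehat\chi_j(\tau)|=O\big(\min(d_j,\ d_j^{-1}\tau^{-2})\big),\qquad\int_{-\pi}^{\pi}|\widehat\chi_j|=O(1).$$
Since $\chi_j(x+y)=\frac1{2\pi}\int_{-\pi}^{\pi}\widehat\chi_j(\tau)e^{ix\tau}e^{iy\tau}d\tau$, multiplying the blocks of a matrix by $\chi_j(x+y)$ increases its norm by a factor $O(1)$. By (8), the matrix $M^j=[W_j(x,y)H_{xy}]$ therefore has norm $O((1+\rho_j)/d_j)=O(1)$.

The nonzero rows and columns of $M^j$ lie in $U_j=\{x\in J:|x-u_j|<3d_j\}$. Fix $x\in J$ and let $s=\max(1,\rho(x))$. If $x\in U_j$, then $|\rho(x)-\rho_j|<3d_j$, which implies $s/19\le d_j\le s$. The corresponding points $m_j$ lie within $6s$ of $2x$ and are at least $s/19$ apart. So $x$ belongs to at most $229$ of the sets $U_j$. By the Cauchy–Schwarz inequality,
$$\sum_j|\langle M^jv,v'\rangle|\le O(1)\sum_j\|v|_{U_j}\|_2\,\|v'|_{U_j}\|_2\le O(1)\,\|v\|_2\|v'\|_2 .$$
This proves the lemma. ∎

To finish the proof of Theorem 4, let $L=2n$ and normalize $N_L(G)=1$. This means that
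$$\|F_G(\zeta)\|_2\le\prod_{i=1}^2\ \sum_xa_n(x)|\zeta_i|^{2x}.$$
Lemma 4 applies to $a_n$ after translating its support and multiplying the symbol by a monomial.

Apply the lemma in $\zeta_1$ for each fixed $\zeta_2$. The weights do not depend on $\zeta_2$, so the result is a matrix Laurent polynomial in $\zeta_2$. Its exponents lie in $[-2np,2np]$, and its norm is at most $C_0\sum_xa_n(x)|\zeta_2|^{2x}$. A second application, in $\zeta_2$, shows that the real matrix
$$M_{xy}=\frac{W(x_1,y_1)\,W(x_2,y_2)}{\sqrt{\mu_n(x)\mu_n(y)}}\,G_{x+y}$$
has norm at most $C_0^2$. It satisfies (6), so Proposition 1 gives $R_L(T_G)\le C_0^2$. ∎
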